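# Private synthetic data with accurate marginals in all directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boedihardjo, Strohmer and Vershynin generate private synthetic data by reweighting a sample from a public distribution $\mu$. Their cost is polynomial in the number of statistics to be preserved and in the Rényi condition number $K$ of the population relative to $\mu$. This covers the low-dimensional marginals along coordinate subspaces of $\mathbb R^p$. We ask whether the marginals along *all* subspaces can be preserved at polynomial cost, and show that they can whenever $\mu$ is subgaussian. For marginals of fixed dimension and Wasserstein error $\delta$, our algorithm measures
$$(p/\delta)^{O(1/\delta^2)}\exp\big(O(\sqrt{\log K}/\delta)\big)$$
linear statistics, and its running time is nearly linear in $K$. In the statistical query model, both exponents are optimal up to constant factors, and no polynomial-size family of statistics chosen in advance can succeed. The main step privately splits each point into a short vector and a remainder whose moments, up to a given order, are bounded independently of $K$.

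## 1. Introduction

Synthetic data are useful because an analyst can put questions to them that the curator did not foresee. Many such questions concern a few linear combinations of the attributes, such as the residual of a regression or the score of a classifier. The analyst picks these combinations after the release, so the curator has to get all of them right.

For worst-case data, even the two-dimensional coordinate marginals cannot be preserved privately and efficiently, under standard cryptographic assumptions [18]. The statistical framework of Boedihardjo, Strohmer and Vershynin [3] avoids this obstacle by assuming that the population has a moderate Rényi condition number relative to a distribution from which we can sample. Their algorithm preserves any short list of statistics, and they ask what such statistics imply for regression, classification and clustering.

We ask whether the Rényi condition is strong enough to give every low-dimensional marginal, in every direction, in polynomial time. Listing the directions would take exponentially many statistics. Matching moments fails too: when the condition number is polynomial in the dimension, moments of bounded degree do not determine the marginals. Nevertheless the answer is yes for every subgaussian sampling distribution, provided that the statistics are adapted to the population.

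## 2. Problem setup and main results

### 2.1. The problem

The true data form a sequence $X=(x_1,\dots,x_n)$ in a Borel set $\Omega\subset\mathbb R^p$. We seek synthetic data $Y=(y_1,\dots,y_k)$ in $\Omega$. The algorithm must be *$\varepsilon$-differentially private*: replacing one $x_i$ may change the probability of any set of outputs by a factor of at most $e^\varepsilon$.

The dimension $d$ of the marginals is fixed, and constants $C,C_0,C_1,\dots$ depend at most on $d$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. Throughout, $\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$.

### 2.2. Defining accuracy

We use the max-sliced Wasserstein distance
$$W(\alpha,\beta)=\sup_{P,g}\Big|\int g(Px)\,d\alpha(x)-\int g(Px)\,d\beta(x)\Big|.$$
Here $P:\mathbb R^p\to\mathbb R^d$ ranges over linear maps of operator norm at most $1$, and $g:\mathbb R^d\to\mathbb R$ ranges over $1$-Lipschitz functions. A dataset is identified with its empirical measure.

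Consider a family of losses of the form $Lg(Px)+c(x)$, where $L$ and $c$ are common to the family. A minimizer of the average loss on $Y$ is within $2L\,W(X,Y)$ of optimal on $X$. With bounded parameters, examples include Huber regression, linear classification with the ramp loss, and least-squares clustering with $d$ centers.

### 2.3. The statistical framework

As in [3], the $x_i$ are independent samples from an unknown distribution $\nu$. We can sample from a public distribution $\mu$ on $\Omega$, and we know a bound on the *Rényi condition number*:
$$\kappa(\nu\|\mu)=\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu\le K. \tag{2.1}$$
Our one additional assumption is that $\mu$ is subgaussian:
$$\mu\{x:|\langle v,x\rangle|\ge s\}\le 2e^{-s^2/2}\qquad\text{for all unit vectors }v\text{ and all }s\ge0. \tag{2.2}$$
This holds for the uniform distribution on $\{-1,1\}^p$, and for any centered generative model that applies a $1$-Lipschitz map to standard Gaussian noise. Errors are thus measured on the scale of a single projection, although a typical point may have norm $\sqrt p$.

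Our bounds are expressed through
$$Q=(p/\delta)^{1/\delta^2}\exp\big(\sqrt{\log K}/\delta\big).$$
For fixed $\delta$, we have $Q=p^{O(1)}K^{o(1)}$.

### 2.4. Our approach

Two special cases are accessible by known methods. If $\nu$ is itself subgaussian, its moments of degree $O(\delta^{-2})$ determine its marginals. If $\nu$ lives in a ball of radius $R$, kernel methods need about $e^{O(R/\delta)}$ statistics.

A population satisfying (2.1) need not be of either kind. We show that it is, in effect, a sum of the two. We construct a splitting
$$x=a(x)+b(x),\qquad \|a(x)\|\lesssim\sqrt{\log(KQ)},$$
in which $b(x)$ obeys a subgaussian moment bound of order $O(\delta^{-2})$ in every direction. The splitting is found through a game. One player looks for a direction with a large moment, using a semidefinite relaxation. The other player removes a short vector from each point, and Talagrand's comparison inequality shows that this reply always works.

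We then apply the reweighting scheme of [3] to random Fourier features of the pair $(a,b)$.

### 2.5. Algorithm

By appending zero coordinates, we may assume that $p\ge p_0(d)$ for a large constant $p_0(d)$. This replaces $Q$ by at most a constant power. Set
$$B=C_1/\delta,\qquad D=2\lceil C_2B^2\rceil,\qquad \rho=(p/\delta)^3\sqrt{\log(eK)},\qquad R=C_3\sqrt{\log(KQ)},$$
$$H=(2\rho)^D,\qquad \eta=H^{-2},\qquad T=\lceil H^2\rceil,\qquad \sigma=\sqrt{B/R},\qquad A=BR+1,$$
$$\tau=Q^{-C_5},\qquad N=\lceil\tau^{-3}\rceil,\qquad m=\lceil K\tau^{-7}\rceil,\qquad J=Tp^D+N.$$
The constants are chosen sufficiently large in the order of their indices, and $p_0$ is chosen last.

Let $\mathcal B=\{x:\|x\|\le\rho\}$. All test functions below are defined to be zero outside $\mathcal B$. Let $\mathcal M$ be the convex set of symmetric tensors $M\in(\mathbb R^p)^{\otimes D}$ which, viewed as $p^{D/2}\times p^{D/2}$ matrices, are positive semidefinite and have trace at most $1$.

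Form $J$ disjoint blocks of $n_0=\lfloor n/J\rfloor$ true records each. To *measure* a function $f:\Omega\to[-1,1]$, average it over the next unused block, add Laplacian noise of scale $2/(\varepsilon n_0)$, and clip the result to $[-1,1]$.

**Algorithm 1.**

**Input:** the true data $X$, a sampler for $\mu$, and parameters $K,\delta,\varepsilon,k$.

1. **Split.** Put $M_1=0$. For $t=1,\dots,T$:
   - For $x\in\mathcal B$, define $a_t(x)$ by a fixed deterministic procedure that minimizes $\langle M_t,(x-a)^{\otimes D}\rangle$ over $\|a\|\le R$, to additive error $1$. Put $b_t(x)=x-a_t(x)$.
   - Measure every entry of $b_t(x)^{\otimes D}/H$, and multiply the results by $H$ to obtain a tensor $\widehat G_t$.
   - Compute $M_{t+1}\in\mathcal M$ within distance $\eta^2$ of the Euclidean projection of $M_t+\eta\widehat G_t$ onto $\mathcal M$.

   Finally, put $a=\frac1T\sum_ta_t$, $\;b=\frac1T\sum_tb_t$, and $\zeta(x)=\big(\sigma a(x),\,b(x)/(2\rho)\big)\in\mathbb R^{2p}$.

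2. **Measure.** For $l=1,\dots,N$, draw a standard Gaussian $\xi_l\in\mathbb R^{2p}$ and a uniform $\vartheta_l\in[0,2\pi]$. Let $\widehat f_l$ be a measurement of
$$f_l(x)=e^{(\|\zeta(x)\|^2-A)/2}\cos\big(\langle\xi_l,\zeta(x)\rangle+\vartheta_l\big).$$

3. **Reweight.** Draw a reduced space $\Omega^*=\{z_1,\dots,z_m\}$ independently from $\mu$. Among probability measures $h$ on $\Omega^*$, find $h^*$ minimizing $\max_l|\int f_l\,dh-\widehat f_l|$, to additive error $\tau$.

4. **Bootstrap.** Draw $y_1,\dots,y_k$ independently from $h^*$.

**Output:** $Y=(y_1,\dots,y_k)$.

### 2.6. Privacy and accuracy guarantees

**Theorem 2.1 (Privacy).** *If $n\ge J$, then Algorithm 1 is $\varepsilon$-differentially private.*

This requires neither (2.1) nor (2.2). In the next theorem, arithmetic operations, elementary functions and random draws have unit cost.

**Theorem 2.2 (Accuracy and efficiency).** *Assume (2.1) and (2.2), and let $X$ be sampled independently from $\nu$. Let $n\ge Q^C/\varepsilon$ and $k\ge Q^C$. Then, with probability at least $1-1/Q$,*
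$$W(Y,\nu)\le6\delta\qquad\text{and}\qquad W(Y,X)\le13\delta.$$
*The algorithm makes at most $Q^C$ measurements, draws at most $KQ^C$ points from $\mu$, and runs in time $(K+n+k)Q^C$.*

Rescaling $\delta$ gives the following in the main example of [3].

**Corollary 2.3 (Boolean data).** *Fix $d,\delta,\varepsilon$. Suppose the population on $\{-1,1\}^p$ has Rényi condition number at most $K$ relative to the uniform distribution. From $p^{O(1)}e^{O(\sqrt{\log K})}$ records, in time $p^{O(1)}K^{1+o(1)}$, one can generate $\varepsilon$-differentially private Boolean data that, with high probability, are $\delta$-accurate along all $d$-dimensional subspaces simultaneously.*

### 2.7. Optimality

A *statistical query algorithm* with tolerance $\tau$ accesses $\nu$ only by submitting functions $f:\Omega\to[-1,1]$ and receiving arbitrary numbers within $\tau$ of $\int f\,d\nu$ [12]. It is *non-adaptive* if its functions do not depend on earlier answers, as in [3]. Our proof that $W(Y,\nu)\le6\delta$ is valid in this model, with $Q^C$ queries of tolerance $Q^{-C}$.

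Say that an algorithm *succeeds for $\mu$* if, for every $\nu$ satisfying (2.1) and all valid answers, it outputs a distribution $\alpha$ with $W(\alpha,\nu)\le\delta$ with probability at least $2/3$. It may know $\mu$ and use unlimited computation.

**Theorem 2.4 (Lower bounds).** *Let $p^{-1/4}\le\delta\le1/20$ and $4\le K\le2^{\sqrt p}$. Consider algorithms that make $J$ queries of tolerance $\tau$, for arbitrary $J$ and $\tau$.*

*(a) There is a distribution $\mu$ satisfying (2.2) for which success requires $J/\tau^2\ge Q^c$, where $c>0$ is an absolute constant.*

*(b) Let $\mu$ be uniform on $\{-1,1\}^p$, and suppose $\lfloor\log_2K\rfloor\ge\delta^{-2}$. Then success of a non-adaptive algorithm requires*
$$J/\tau^2\ge\frac1{12K}\,p^{\sqrt{\log K}/(12\delta)}.$$

In this range, the statistical query complexity of the problem is therefore $Q^{\Theta(1)}$. For $K=p$ and fixed $\delta$, the bound in (b) is superpolynomial, while Algorithm 1 runs in polynomial time.

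The factor $K$ in the size of the reduced space is also needed. Let $\nu$ be the point mass at a unit vector, and let $\mu$ put mass $1/K$ there and the rest at the origin. A sample of size at most $K/2$ from $\mu$ misses that vector with probability at least $1/2$.

### 2.8. Related work

Steps 3 and 4, and their analysis by importance sampling, come from [3]. Haghtalab, Roughgarden and Shetty [10] release private synthetic data for large classes of tests under a bounded density ratio. Their method searches a cover of the class, which here has size exponential in $p$. Ding, He and Zhu [7] and Rosenblatt, Witter and Musco [16] construct private synthetic data by matching noisy generalized moments. Theorem 2.4(b) limits what moments specified in advance can achieve in our setting.

The two special cases in Section 2.4 correspond to the results of Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [4] on learning low-dimensional concepts under subgaussian and under bounded distributions. Under (2.1), the subgaussian constant of $\nu$ can be of order $\sqrt{\log K}$, so polynomial approximation puts a power of $\log K$ in the exponent of $p$. Theorem 2.2 removes $K$ from that exponent. Diakonikolas, Iakovidis, Kane and Ma [6] study the supervised problem of learning multi-index models under distributions that are smooth relative to a Gaussian.

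The relaxation $\mathcal M$ is the standard sum-of-squares relaxation used in [11, 13]. The idea of controlling it by Talagrand's theorem is due to Diakonikolas, Hopkins, Pensia and Tiegel [5], who proved that subgaussian distributions have certifiably bounded moments. The moments of our population are not bounded independently of $K$. What we add is that a short, privately computable correction makes them so.

The update in Step 1 is online gradient ascent [20]. Kernel approximation for bounded data follows the idea of [17]. Random Fourier features are from [15], and they were used for private reweighting in [1]. Theorem 2.4 adapts the classical lower bound for parities [2, 12].

## 3. Proofs

By (2.1) and the Cauchy–Schwarz inequality,
$$\int|f|\,d\nu\le\Big(K\int f^2d\mu\Big)^{1/2}. \tag{3.1}$$

We first record the sizes of the parameters. We have $\log Q\ge\delta^{-2}$ and $\log Q\ge\sqrt{\log K}/\delta$, so $D\le C\log Q$ and $BR\le C\log Q$. For $t=\log(eK)$, the inequality $\log t\le2\log(1/\delta)+2\delta\sqrt t$ gives $t^{1/\delta^2}\le Q^C$. Therefore
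$$p^D,\quad B^D,\quad H,\quad T,\quad e^A\ \le\ Q^C. \tag{3.2}$$
This $C$ does not depend on $C_5$, and the bound on $H$ does not depend on $C_3$. We take $C_5$ large enough that $\tau Hp^{D/2}\le1$ and $J\le2N$.

Write $\operatorname{tail}(\alpha)=\int_{\mathcal B^c}\|x\|\,d\alpha$. Since $\log(KQ)\le3(p/\delta)^3\log(eK)$, a union bound over coordinates gives
$$\mu(\mathcal B^c)\le2pe^{-\rho^2/(2p)}\le2p\,(KQ)^{-p^2/6}.$$
Also $\int\|x\|^4d\mu\le16p^2$, so (3.1) and Cauchy–Schwarz give $\operatorname{tail}(\nu)\le2\sqrt{Kp}\,\mu(\mathcal B^c)^{1/4}$. For $p\ge p_0$ it follows that
$$R\le\rho,\qquad m\,\mu(\mathcal B^c)\le\tau,\qquad\operatorname{tail}(\nu)\le\delta\tau. \tag{3.3}$$
In particular, $\|b_t(x)\|\le2\rho$ and $\|\zeta(x)\|^2\le A$ on $\mathcal B$. Hence every measured function takes values in $[-1,1]$, whatever the input.

### 3.1. Privacy

Condition on all $\xi_l$ and $\vartheta_l$. Each measured function is then determined by the preceding measurements. The joint density of the unclipped measurements is thus a product of $J$ Laplacian densities, one for each block.

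Replacing one record affects only one factor, and moves its center by at most $2/n_0$. The joint density therefore changes by a factor of at most $e^\varepsilon$. The output depends on $X$ only through the measurements, which proves Theorem 2.1. ∎

### 3.2. Splitting

Let $\xi$ be a standard Gaussian vector in $\mathbb R^p$. We use Talagrand's comparison inequality in the following form [19, Theorems 8.5.5 and 8.6.1]. If the law of $Z$ satisfies (2.2), $U\subset\mathbb R^p$ is compact and contains $0$, and $s\ge0$, then with probability at least $1-2e^{-s^2}$,
$$\sup_{u\in U}\langle u,Z\rangle\le C\Big(\mathbb E\sup_{u\in U}\langle u,\xi\rangle+s\sup_{u\in U}\|u\|\Big). \tag{3.4}$$
The next lemma restates this as a concentration property. For Gaussian $\mu$ it is a familiar consequence of isoperimetry.

**Lemma 3.1 (A short correction).** *Let $F$ be a seminorm on $\mathbb R^p$ with $\mathbb EF(\xi)\le w$, where $w>0$. Let $s>0$ and $Z\sim\mu$. With probability at least $1-2e^{-s^2}$, there is a vector $a$ with*
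$$\|a\|\le C_0s\qquad\text{and}\qquad F(Z-a)\le C_0w.$$

*Proof.* The function
$$F_1(x)=\min_a\big\{F(x-a)+(w/s)\|a\|\big\}$$
is a seminorm dominated by both $F$ and $(w/s)\|\cdot\|$. By duality, $F_1(x)=\sup_{u\in U}\langle u,x\rangle$ for a compact set $U\ni0$ in the ball of radius $w/s$. Since $\mathbb EF_1(\xi)\le w$, inequality (3.4) gives $F_1(Z)\le2Cw$ with the stated probability. The minimizing $a$ then satisfies both bounds with $C_0=\max(2C,2)$. ∎

**Lemma 3.2 (The relaxation).** *The set $\mathcal M$ lies in the unit ball and contains $v^{\otimes D}$ whenever $\|v\|\le1$. For $M\in\mathcal M$, the function $q(x)=\langle M,x^{\otimes D}\rangle$ is convex and nonnegative, and $F_M=q^{1/D}$ is a seminorm with $\mathbb EF_M(\xi)\le\sqrt D$.*

*Proof.* The Frobenius norm of a positive semidefinite matrix is at most its trace. The matrix of $v^{\otimes D}$ is positive semidefinite with trace $\|v\|^D$. This proves the first sentence.

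Now view $M$ as a quadratic form. Its value at $x^{\otimes D/2}$ is $q(x)$, so $q\ge0$. By symmetry of $M$, the second derivative of $q$ at $x$ in direction $u$ is $D(D-1)$ times the value of the form at $x^{\otimes(D/2-1)}\otimes u$. Hence $q$ is convex. By homogeneity, $F_M$ is the Minkowski functional of the symmetric convex set $\{q\le1\}$, and so it is a seminorm.

Wick's formula and symmetry give $\mathbb Eq(\xi)=(D-1)!!\operatorname{tr}M\le D^{D/2}$. Jensen's inequality completes the proof. ∎

**Proposition 3.3 (Moments of the remainder).** *Suppose every measurement in Step 1 is within $\tau$ of the corresponding integral against $\nu$. Then $x=a(x)+b(x)$ and $\|a(x)\|\le R$ on $\mathcal B$, and*
$$\int_{\mathcal B}\langle v,b(x)\rangle^D\,d\nu\le\big(2C_0\sqrt D\big)^D\qquad\text{whenever }\|v\|\le1. \tag{3.5}$$

*Proof.* The first two claims follow by averaging over $t$. Put $\Lambda=C_0\sqrt D$ and $G_t=\int_{\mathcal B}b_t^{\otimes D}d\nu$. Then $\|G_t\|\le H$ and $\|\widehat G_t-G_t\|\le\tau Hp^{D/2}\le1$.

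For any $M\in\mathcal M$, let $E_M$ be the set of points $x$ for which $F_M(x-a)>\Lambda$ whenever $\|a\|\le R$. Apply Lemmas 3.1 and 3.2 with $s=R/C_0$, and then (3.1). For large $C_3$ we get
$$\nu(E_M)\le\sqrt{2K}\,(KQ)^{-C_3^2/(2C_0^2)}\le1/H.$$
This holds for every $M$, and so it holds for the adaptively chosen $M_t$. The quantity $\langle M_t,b_t(x)^{\otimes D}\rangle$ is at most $\Lambda^D+1$ on $\mathcal B\setminus E_{M_t}$, and at most $H$ everywhere on $\mathcal B$. Thus
$$\langle M_t,G_t\rangle\le\Lambda^D+2. \tag{3.6}$$

Fix $M\in\mathcal M$. Projection onto $\mathcal M$ does not increase the distance to $M$, and $\mathcal M$ has diameter at most $2$. Using also $\|\widehat G_t\|\le2H$ and $\eta=H^{-2}$, we obtain
$$\begin{aligned}\|M_{t+1}-M\|^2&\le\|M_t+\eta\widehat G_t-M\|^2+5\eta^2\\&\le\|M_t-M\|^2-2\eta\langle\widehat G_t,M-M_t\rangle+9\eta.\end{aligned}$$
Summing over $t$ gives
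$$\frac1T\sum_t\langle\widehat G_t,M-M_t\rangle\le\frac1{2\eta T}+\frac92\le5.$$
Replacing $\widehat G_t$ by $G_t$ costs at most $2$. By (3.6),
$$\frac1T\sum_t\langle G_t,M\rangle\le\Lambda^D+9\le(2\Lambda)^D.$$
Take $M=v^{\otimes D}$. Since $\langle v,b\rangle^D\le\frac1T\sum_t\langle v,b_t\rangle^D$ by convexity, (3.5) follows. ∎

### 3.3. Accuracy

Define a map $\Psi$ into the Hilbert space $\bigoplus_{i,j\ge0}(\mathbb R^p)^{\otimes(i+j)}$. It vanishes outside $\mathcal B$, and on $\mathcal B$ its components are
$$\Psi_{ij}(x)=\frac{e^{-A/2}}{\sqrt{i!\,j!}}\,\big(\sigma a(x)\big)^{\otimes i}\otimes\Big(\frac{b(x)}{2\rho}\Big)^{\otimes j}.$$
For $x,x'\in\mathcal B$ we have $\langle\Psi(x),\Psi(x')\rangle=e^{\langle\zeta(x),\zeta(x')\rangle-A}$. In particular, $\|\Psi\|\le1$. The identity
$$2\,\mathbb E\cos(\langle\xi_l,\zeta\rangle+\vartheta_l)\cos(\langle\xi_l,\zeta'\rangle+\vartheta_l)=e^{-\|\zeta-\zeta'\|^2/2}$$
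shows that, for a fixed splitting,
$$2\,\mathbb Ef_l(x)f_l(x')=\langle\Psi(x),\Psi(x')\rangle. \tag{3.7}$$

**Proposition 3.4 (One mean controls all marginals).** *If the splitting satisfies the conclusions of Proposition 3.3, then every probability measure $\alpha$ with a finite first moment satisfies*
$$W(\alpha,\nu)\le5\delta+\operatorname{tail}(\alpha)+Q^{C_4}\Big\|\int\Psi\,d(\alpha-\nu)\Big\|.$$

*Proof.* Fix $P$ and $g$. We may assume that $g(0)=0$.

*Smoothing.* Choose a Schwartz probability density $\psi$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball. For instance, normalize the square of the inverse Fourier transform of a smooth even bump supported in the ball of radius $1/2$. Put $L=\delta^{-1}\max(1,\int\|z\|\psi(z)\,dz)$, and let $\tilde g$ be the convolution of $g$ with $L^d\psi(L\,\cdot)$. Then $|g-\tilde g|\le\delta$.

The first partial derivatives of $\tilde g$ are bounded by $1$ and have spectrum in the ball of radius $L$. By Bernstein's inequality for band-limited functions, every partial derivative of order $j\ge1$ is bounded by $L^{j-1}$. Choose $C_1$ so that $B\ge\sqrt d\,L$. Then
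$$|\tilde g(0)|\le1,\qquad\|\nabla^j\tilde g(z)\|\le B^j\quad\text{for all }z\text{ and all }j\ge1. \tag{3.8}$$
In particular, the Taylor series of $\tilde g$ and of its derivatives converge to them everywhere.

*Expansion.* Let $x\in\mathcal B$. Expand $\tilde g(Pa+Pb)$ to order $D-1$ in $Pb$, and then expand each coefficient in its full Taylor series in $Pa$. This gives
$$\Big|\tilde g(Px)-\sum_{i\ge0}\sum_{j<D}\frac{\langle\nabla^{i+j}\tilde g(0),(Pa)^{\otimes i}\otimes(Pb)^{\otimes j}\rangle}{i!\,j!}\Big|\le\frac{B^D\|Pb\|^D}{D!}. \tag{3.9}$$
The double sum equals $\langle\theta,\Psi(x)\rangle$, where $\theta_{ij}=0$ for $j\ge D$ and otherwise
$$\theta_{ij}=\frac{e^{A/2}\sigma^{-i}(2\rho)^j}{\sqrt{i!\,j!}}\,(P^{\mathsf T})^{\otimes(i+j)}\nabla^{i+j}\tilde g(0).$$
Since $B^2/\sigma^2=BR$, the bounds (3.8) give
$$\|\theta\|^2\le e^A\sum_{i\ge0}\frac{(BR)^i}{i!}\sum_{j<D}\frac{(2B\rho)^{2j}}{j!}\le e^{2A}(2B\rho)^{2D}.$$
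The right side of (3.9) equals $\langle\theta',\Psi(x)\rangle$, where the only nonzero component of $\theta'$ is
$$\theta'_{0D}=\frac{e^{A/2}(2B\rho)^D}{\sqrt{D!}}\,(P^{\mathsf T}P)^{\otimes D/2}.$$
The matrix $P^{\mathsf T}P$ has Frobenius norm at most $\sqrt d$. Hence (3.2) gives $\|\theta\|+\|\theta'\|\le Q^{C_4}$.

*The remainder.* The rows $P_i$ of $P$ have norm at most $1$, and $\|Pb\|^D\le d^{D/2-1}\sum_i\langle P_i,b\rangle^D$. By (3.5) and $D!\ge(D/e)^D$, a large enough $C_2$ ensures that
$$\int\langle\theta',\Psi\rangle\,d\nu\le\big(2eC_0B\sqrt{d/D}\big)^D\le2^{-D}\le\delta.$$
Put $\Delta=\|\int\Psi\,d(\alpha-\nu)\|$. The same integral against $\alpha$ is then at most $\delta+\|\theta'\|\Delta$.

For every $x\in\mathbb R^p$ we have shown that
$$|g(Px)-\langle\theta,\Psi(x)\rangle|\le\delta+\langle\theta',\Psi(x)\rangle+\|x\|\mathbf 1_{\mathcal B^c}(x).$$
Integrating against $\alpha$ and against $\nu$, we obtain
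$$\Big|\int g(Px)\,d(\alpha-\nu)\Big|\le4\delta+(\|\theta\|+\|\theta'\|)\Delta+\operatorname{tail}(\alpha)+\operatorname{tail}(\nu).$$
The last term is at most $\delta$ by (3.3). ∎

*Proof of the accuracy bounds in Theorem 2.2.* We may assume that $n_0\ge\tau^{-7}/\varepsilon$ and $k\ge\tau^{-3}$. Following [3], consider the importance-weighted measure
$$\nu'=\frac1m\sum_{i=1}^m\frac{d\nu}{d\mu}(z_i)\,\delta_{z_i}.$$
Each of the following five events fails with probability at most $\tau$.

1. *Every measurement is within $\tau$ of its integral against $\nu$.* Given the past, an unclipped measurement is unbiased and has variance at most $1/n_0+8/(\varepsilon n_0)^2\le2\tau^7$. Clipping does not increase its error. Apply Chebyshev's inequality and a union bound over the $J\le2N$ measurements.

2. *The reduced space lies in $\mathcal B$.* This follows from (3.3).

3. *For each $f\in\{1,f_1,\dots,f_N,\Psi\}$, we have $\|\int f\,d(\nu'-\nu)\|\le\tau$.* These functions have norm at most $1$ and are independent of $\Omega^*$. By (2.1), each error has second moment at most $K/m\le\tau^7$. The failure probability is at most $(N+2)\tau^5$.

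4. *For all $z,z'\in\Omega^*$, we have $\big|\langle\Psi(z),\Psi(z')\rangle-\frac2N\sum_lf_l(z)f_l(z')\big|\le\tau$.* Condition on the splitting and on $\Omega^*$. By (3.7) and Hoeffding's inequality, the failure probability is at most $2m^2e^{-N\tau^2/8}$. This is at most $\tau$ for large $C_5$, since $\log K\le(\log Q)^2$.

5. *We have $\|\frac1k\sum_i\Psi(y_i)-\int\Psi\,dh^*\|\le\tau$.* Given the first three steps, this error has second moment at most $1/k$.

Assume all five events hold. By event 3, the mass of $\nu'$ is within $\tau$ of $1$. Normalize $\nu'$ to a probability measure $h^\circ$ on $\Omega^*$. Then $\|\int f\,d(h^\circ-\nu)\|\le2\tau$ for every $f$ in event 3.

The objective in Step 3 is therefore at most $3\tau$ at $h^\circ$, and at most $4\tau$ at $h^*$. It follows that $|\int f_l\,d(h^*-h^\circ)|\le7\tau$ for all $l$. The weights of $h^*-h^\circ$ have absolute sum at most $2$, so event 4 gives
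$$\Big\|\int\Psi\,d(h^*-h^\circ)\Big\|^2\le\frac2N\sum_l\Big(\int f_l\,d(h^*-h^\circ)\Big)^2+4\tau\le98\tau^2+4\tau\le9\tau.$$
By the triangle inequality, for large $C_5$,
$$\Big\|\frac1k\sum_i\Psi(y_i)-\int\Psi\,d\nu\Big\|\le3\sqrt\tau+3\tau\le\delta\,Q^{-C_4}.$$
Event 2 gives $\operatorname{tail}(Y)=0$. Propositions 3.3 and 3.4 now yield $W(Y,\nu)\le6\delta$.

To compare $X$ with $\nu$, use instead the splitting that Step 1 would produce from exact integrals. Its map $\Psi$ does not depend on $X$. By Chebyshev's inequality, Markov's inequality and (3.3), with probability at least $1-2\tau$ we have
$$\Big\|\frac1n\sum_i\Psi(x_i)-\int\Psi\,d\nu\Big\|\le\tau\qquad\text{and}\qquad\operatorname{tail}(X)\le\delta.$$
Proposition 3.4 gives $W(X,\nu)\le7\delta$, and hence $W(Y,X)\le13\delta$. The total failure probability is at most $7\tau\le1/Q$. ∎

### 3.4. Efficiency

The bounds on $J$ and $m$ follow from (3.2). Three optimization problems remain to be considered.

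By Lemma 3.2, the objective defining $a_t(x)$ is convex. Its gradient has norm at most $DH$ on the ball of radius $R$. Projected gradient descent with averaging reaches error $1$ in $O((DHR)^2)$ steps. Every test function can therefore be evaluated at a point in time $Q^C$.

Within the space of symmetric tensors, $\mathcal M$ contains the ball of radius $r=(2\mathbb E\|\xi\|^D)^{-1}\ge Q^{-C}$ centered at $r\,\mathbb E\xi^{\otimes D}$. Indeed, the center has trace $1/2$, and a perturbation of norm $r$ changes the trace by at most $p^{D/4}r\le1/2$. Positivity need only be checked on symmetric tensors $w$ of order $D/2$, and for these the top Hermite component gives $\mathbb E\langle w,\xi^{\otimes D/2}\rangle^2\ge\|w\|^2$. The ellipsoid method [9] thus computes each approximate projection in time $Q^C$.

Step 3 is a zero-sum game with $m$ rows, $2N$ columns and payoffs in $[-2,2]$. Multiplicative weights [8] solves it to error $\tau$ in time $O(mN\tau^{-2}\log m)\le KQ^C$.

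Adding the cost of reading $X$ and drawing $Y$ completes the proof of Theorem 2.2. ∎

### 3.5. Optimality

It suffices to use one-dimensional marginals. For $u\in\{-1,1\}^p$, put $\chi_U(u)=\prod_{i\in U}u_i$. Both parts use the identity
$$\chi_U(u)=\cos\Big(\frac\pi2\Big(\sum_{i\in U}u_i-|U|\Big)\Big), \tag{3.10}$$
which expresses a parity as a Lipschitz function of one projection.

*Proof of Theorem 2.4(a).* Put
$$r=\sqrt{\tfrac12\log(K/2)},\qquad\ell=\lfloor r/(5\delta)\rfloor,\qquad j=\lfloor1/(400\delta^2)\rfloor.$$
Then $\ell\le p/2$ and $1\le j\le\sqrt p/400$. Let $u$ be uniform on the cube, and let $\beta$ be an independent Bernoulli variable with mean $2/K$. Define $\mu$ as the law of the vector $x$ with
$$x(i)=\beta ru_i/\sqrt\ell\quad(i\le\ell),\qquad x(i)=u_i/4\quad(i>\ell).$$

We check (2.2), which is trivial for $s\le1$. Let $s>1$. The first $\ell$ coordinates contribute at most $\beta r$ to a unit projection, so their contribution reaches $s/2$ in absolute value with probability at most $(2/K)\mathbf 1_{\{s\le2r\}}\le e^{-s^2/2}$. For the remaining coordinates, Hoeffding's inequality bounds the corresponding probability by $2e^{-2s^2}\le e^{-s^2/2}$.

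Let $\nu_0$ be the law of $x$ given $\beta=1$. On its support, $u$ is a linear function of $x$. Let $\mathcal U$ consist of all sets $U\subset\{1,\dots,p\}$ with exactly $j$ elements larger than $\ell$. For $U\in\mathcal U$, put $d\nu_U=(1+\chi_U)\,d\nu_0$. Then $\nu_U\le2\nu_0\le K\mu$, so (2.1) holds. Moreover,
$$|\mathcal U|=2^\ell\binom{p-\ell}{j}\ge2^\ell(200\sqrt p)^j\ge3Q^c,$$
because $\ell+1\ge\sqrt{\log K}/(10\delta)$, $\;j\ge1/(800\delta^2)$ and $p/\delta\le p^2$.

On the support of $\nu_0$ we can write $\sum_{i\in U}u_i=\langle\omega,x\rangle$, where
$$\|\omega\|^2\le\ell^2/r^2+16j\le\frac2{25\delta^2}<\frac1{\pi^2\delta^2}.$$
The function $\chi_U$ has mean $1$ under $\nu_U$ and mean $0$ under $\nu_{U'}$ for $U'\ne U$. By (3.10),
$$W(\nu_U,\nu_{U'})\ge\frac2{\pi\|\omega\|}>2\delta.$$

Let the oracle answer $\int f\,d\nu_0$ whenever this is valid, and answer exactly otherwise. Fix the algorithm's randomness, and consider the run in which all answers are $\int f\,d\nu_0$. The parities are orthonormal in $L^2(\nu_0)$. By Bessel's inequality, each answer in this run is invalid for at most $\tau^{-2}$ sets $U$. For all remaining $U$ the algorithm gives the same output, which is accurate for at most one of them.

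Averaging over $U$ and the randomness gives $2/3\le(J\tau^{-2}+1)/|\mathcal U|$. Hence $J/\tau^2\ge|\mathcal U|/3\ge Q^c$. ∎

*Proof of Theorem 2.4(b).* Put $t=\lfloor\log_2K\rfloor$, $\;\ell=\lceil2\delta\sqrt t\rceil$ and $j=\lfloor t/\ell\rfloor$. Since $t\ge\delta^{-2}\ge400$, we have $\ell\le3\delta\sqrt t$ and $t\ge\log K$. Therefore
$$j\ge\frac{\sqrt{\log K}}{6\delta},\qquad\frac\ell j\ge\frac{\ell^2}t\ge4\delta^2.$$

Choose $j$ disjoint blocks of $\ell$ coordinates uniformly at random, and let $S$ be their union. Let $\nu_\pm$ be uniform on the points of the cube that are constant on each block and whose $j$ block values have product $\pm1$. Both densities relative to $\mu$ are at most $2^{j\ell}\le K$, so (2.1) holds.

For the unit vector $v=\mathbf 1_S/\sqrt{j\ell}$, the sum of the block values is $\sqrt{j/\ell}\,\langle v,x\rangle$. Applying (3.10) to the block values gives
$$W(\nu_+,\nu_-)\ge\frac4\pi\sqrt{\ell/j}>2\delta.$$

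The integral $\int\chi_U\,d(\nu_+-\nu_-)$ equals $2$ if $U\subset S$ and $U$ meets every block in an odd number of coordinates. Otherwise it is zero. There are at most $K$ such sets $U$, and each has size at least $j$. A fixed set of size at least $j$ lies in $S$ with probability at most $(t/p)^j\le p^{-j/2}$. So for a fixed query $f=\sum_Uc_U\chi_U$, Cauchy–Schwarz and Parseval give
$$\mathbb E\Big(\int f\,d(\nu_+-\nu_-)\Big)^2\le4K\sum_{|U|\ge j}c_U^2\,\mathbb P\{U\subset S\}\le4Kp^{-j/2}.$$

Fix the randomness of a non-adaptive algorithm, and hence its queries. Except with probability $4JKp^{-j/2}\tau^{-2}$ over the blocks, the exact answers for $\nu_+$ are also valid for $\nu_-$. Given these answers, the algorithm fails on at least one of the two populations. Averaging over the blocks, the sign and the randomness gives
$$\frac23\le\frac12+2JKp^{-j/2}\tau^{-2}.$$
Thus $J/\tau^2\ge p^{j/2}/(12K)$, as required. ∎

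## 4. Open problems

Theorem 2.4 concerns statistical queries. It does not show that a trusted curator needs $Q^{\Omega(1)}$ records. Can the running time of Theorem 2.2 be achieved with a number of records polynomial in $p$, $1/\delta$, $1/\varepsilon$ and $\log K$?

Algorithm 1 uses many rounds of measurement, and Theorem 2.4(b) shows that one round is not enough. We do not know whether two rounds suffice for every subgaussian $\mu$.

Finally, Lemma 3.1 rests on Talagrand's comparison inequality, which is specific to subgaussian tails. It would be useful to know which heavier-tailed sampling distributions still allow a running time polynomial in $p$ and $K$.
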